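# Which Cell to Reuse: Optimal Word-Level Allocation for Data Movement Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Movement Distance (DMD) charges each memory access the square root of its reuse distance. It is known that freeing temporaries can lower DMD. We ask which freed cell the next temporary should receive. We consider programs with a fixed order of accesses, one-word values, and fully associative caches.

One online rule is exactly optimal: reuse the most recently accessed vacant cell. When values are freed at their last access, this rule is a LIFO free list. With first accesses charged at the bottom of the LRU stack, it minimizes DMD and every other nonnegative, nondecreasing, concave cost of reuse distance. This holds even against memory managers that know the future and may copy data at the normal access cost. The rule also minimizes misses under optimal replacement at every cache size.

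We then bound what freeing is worth. With first accesses uncharged and every value used, never freeing raises DMD from $D$ to at most $D+1.411D^{7/6}$, and the exponent $7/6$ is tight. For recursive matrix multiplication, LIFO and FIFO free lists use the same amount of memory but have DMD $\Theta(N^3\log N)$ and $\Theta(N^4)$.

## 1 Introduction

An algorithm refers to values, but a cache sees addresses. The allocator maps one to the other, so the locality of a program with temporaries is not determined until an allocator is chosen.

Smith, Goldfarb and Ding [1] analyzed matrix multiplication under Data Movement Distance. They found that the recursive algorithm has DMD $\Theta(N^{3.5})$ when it never frees its temporaries, and derived a bound of $11.85N^{10/3}$ when it does. The second analysis uses the total amount of memory and leaves open which freed cell is reused. As we show, this choice alone can change the cost by a factor of order $N/\log N$.

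Practice suggests reusing the most recently freed cell, since it is probably still cached. But each decision changes the reuse distances of other data, and spending a recent cell now may force the use of a stale one later. For a single LRU cache this objection is valid. At any size of three or more, every deterministic online allocator can be made to miss nearly twice as often as one that knows the future.

This paper shows that the objection disappears under DMD, where the greedy rule is optimal on every program with no constant-factor loss. Throughout, values occupy one word, caches are fully associative with one-word lines, and allocator bookkeeping is not charged.

## 2 Main Contributions

We write LIFO for the rule that reuses the most recently accessed vacant cell. The main results are:

- **An optimal allocator.** With first accesses charged, LIFO minimizes every nonnegative, nondecreasing, concave cost of reuse distance among all offline and copying memory managers. It also minimizes misses under optimal replacement at every cache size. We characterize the nondecreasing costs for which it is the best allocation (Theorem 2).
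- **A comparison principle.** If every window of one trace has at most as many distinct cells as the same window of another, then the first trace is no more expensive under any of these measures (Theorem 1).
- **A 7/6 law.** With first accesses uncharged and every value used, never freeing raises DMD to at most a constant times its $7/6$ power. The exponent is tight. In a two-parameter form of the bound, we determine the best constant to within $0.2\%$ (Theorem 5).

We also establish the following:

- With one pool of cells, LIFO is 2-competitive for the misses of each LRU cache size. No deterministic online allocator does better at any size $c\ge3$ (Theorem 3).
- With first accesses uncharged, LIFO remains optimal among allocations that use the fewest cells (Theorem 4).
- Recursive matrix multiplication has DMD $\Theta(N^3\log N)$ under LIFO and $\Theta(N^4)$ under FIFO (Theorem 6).

## 3 Background and Motivation

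### 3.1 Locality Concepts

A *trace* $X=x_1\dots x_T$ is a sequence of memory cells. Let $W_X(s,t)$ be the number of distinct cells among $x_s,\dots,x_t$, which is the working-set size of that window [3]. Let $p_X(t)$ be the position of the previous access to $x_t$. If there is none, the access is *cold* and $p_X(t)=0$. The *distance* of access $t$ is
$$d_X(t)=W_X(p_X(t)+1,\,t).$$
For an access that is not cold, this is the reuse distance, or depth in the LRU stack [4]. The $j$-th cold access has distance $j$, as if its cell lay just below the stack.

An *arc* is a pair $(p_X(t),t)$ with $p_X(t)>0$. Each position starts at most one arc and ends at most one, and
$$W_X(s,t)=(t-s+1)-\#\{\text{arcs contained in }[s,t]\}.\tag{1}$$

Let $\mathrm{LRU}_c(X)$ and $\mathrm{OPT}_c(X)$ be the miss counts of an initially empty cache of size $c$ under LRU and under optimal replacement [5]. Call a set of arcs *$c$-feasible* if every position lies strictly inside at most $c-1$ of them. We use the standard identity
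$$\mathrm{OPT}_c(X)=T-\max\{|K|:K\text{ is }c\text{-feasible}\}.\tag{2}$$
Indeed, the arcs ending in hits are feasible, because the current access occupies one slot. Conversely, given a feasible set, a full cache can always evict a cell that none of its arcs currently protects.

### 3.2 Data Movement Distance

**Definition 1 (Cost).** For a function $f$ on the positive integers, let $C_f(X)=\sum_t f(d_X(t))$. We write $\mathrm{DMD}(X)$ for the case $f(d)=\sqrt d$, and $\mathrm{DMD}^\circ(X)$ for the same sum with cold accesses omitted.

The square-root measure is due to Ding and Smith [2], and the calculations in [1] use $\mathrm{DMD}^\circ$. For a trace on $H$ cells,
$$\mathrm{DMD}(X)=\mathrm{DMD}^\circ(X)+\sum_{j=1}^H\sqrt j.\tag{3}$$

### 3.3 Programs and Allocators

**Definition 2 (Program).** A program is a finite sequence of events on variables. The first access to a variable is an `input` or a `new`, and each later access is a `use`. A `free` makes no access and is the last event of its variable. A variable is *live* from its first access until it is freed, if it ever is.

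Every variable and every cell has a *class*, and each class has unlimited cells. Classes model pools that cannot exchange memory, such as the heaps of processes sharing a cache. The reader may assume a single class.

**Definition 3 (Allocation).** An allocation gives each variable a cell of its class. Variables that are live together receive different cells, and an input receives a cell that has held no earlier variable.

We identify an allocation with the trace it produces. A cell is *fresh* if it has never held a variable. It is *vacant* if it has held one but holds no live one.

A *memory manager* is more powerful than an allocation. It may insert extra accesses to any cells. It may also *move* a live variable by reading its cell and then immediately writing a fresh or vacant cell of the same class. All these accesses are charged. Both allocations and managers may depend on the entire program.

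**Definition 4 (LIFO).** At each `new`, the allocation $\mathrm{LIFO}$ takes the most recently accessed vacant cell of the right class. If there is none, it takes a fresh cell.

## 4 Optimal Allocation Analysis

The argument has three steps:

1. show that LIFO minimizes the size of every window at once;
2. show that smaller windows imply lower cost;
3. show that extra accesses and moves do not help.

### 4.1 Windows

**Definition 5 (Window Order).** For traces of equal length, $X\preceq Y$ means that $W_X(s,t)\le W_Y(s,t)$ for all $s\le t$.

**Lemma 1 (Minimal Windows).** *For every allocation $Y$ of a program, $\mathrm{LIFO}\preceq Y$.*

*Proof.* Fix $s$ and a class. We compare the numbers of cells of that class accessed in $[s,t]$, by induction on $t$ from the empty window. Suppose access $t$ belongs to this class.

If it is a `use`, the previous access to its cell is the previous access to its variable, under both allocations. The two counts therefore change equally. If it is an `input`, both counts increase by one.

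If it is a `new`, we need only consider the case where LIFO's count increases. Then no vacant cell of this class was accessed in $[s,t-1]$, since otherwise LIFO would have chosen such a cell. So after access $t$, every cell counted for LIFO holds a live variable, and the latest access to that cell was an access to that variable. These variables are live together and were all accessed in $[s,t]$. Hence $Y$ accesses at least as many cells of this class in the window. ∎

In particular, LIFO minimizes the number of cells and the distance of each individual `use`. The difficulty lies in the `new` events, whose predecessors depend on the allocation.

Smaller windows need not give fewer LRU misses. For example, take
$$X=abcd\,dabc,\qquad Y=abcd\,badc.\tag{4}$$
Here $X\preceq Y$, and the last four distances are $1,4,4,4$ in $X$ and $3,4,3,4$ in $Y$. Thus $X$ has more misses at cache size 3, although it has smaller DMD.

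### 4.2 Exchanges

**Lemma 2 (Exchange).** *Suppose $X\preceq Y$ and $p_X\ne p_Y$. Then there are positions $0\le i<j<t<e\le T+1$ with the following properties.*

1. *We have $i=p_Y(t)$, and $e$ is the next access to $y_j$ after $j$, with $e=T+1$ if there is none.*
2. *Let $Y'$ be obtained from $Y$ by interchanging the cells $y_j$ and $y_t$ at all positions from $t$ onward. Then $X\preceq Y'$, and*
$$W_{Y'}(s,r)=W_Y(s,r)-\mathbf 1[\,i<s\le j,\ t\le r<e\,].\tag{5}$$

*Proof.* Let $t$ be the first position where $p_X$ and $p_Y$ differ. Put $i=p_Y(t)$ and $h=p_X(t)$. The two traces have the same arcs ending before $t$. If $h<i$, then $[i,t]$ would contain more arcs in $Y$ than in $X$, contradicting $X\preceq Y$ by (1). So $i<h$.

Call a position before $t$ *open* if it starts no arc ending before $t$. Position $h$ is open. Among the open positions in $(i,h]$, choose $j$ whose next access $e$ in $Y$ is earliest. Since $j$ is open and $j\ne p_Y(t)$, we have $e>t$.

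The interchange replaces the pairs $(i,t),(j,e)$ by $(j,t),(i,e)$ and preserves all other arcs. A pair with endpoint $0$ or $T+1$ is not an arc and lies in no window. The number of arcs in $[s,r]$ therefore increases by
$$(\mathbf 1[s\le j]-\mathbf 1[s\le i])\,(\mathbf 1[r\ge t]-\mathbf 1[r\ge e]),$$
which proves (5).

It remains to show that $X$ has strictly more arcs than $Y$ in $[s,r]$ whenever $i<s\le j$ and $t\le r<e$. Divide these arcs into three groups.

- *Arcs starting after $h$.* Here $X$ has at least as many as $Y$, by the hypothesis on $[h+1,r]$.
- *Arcs starting in $[s,h]$ and ending before $t$.* These are the same in both traces.
- *Arcs starting in $[s,h]$ and ending in $[t,r]$.* Here $X$ has $(h,t)$. The trace $Y$ has none, because such an arc would start at an open position in $(i,h]$ and end before $e$. ∎

The effect of an exchange on cost is controlled by the condition
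$$f(a)+f(b+k)\le f(b)+f(a+k+1)\qquad(1\le a<b,\ k\ge0).\tag{$*$}$$
Every nondecreasing concave $f$ satisfies it, since $f(b+k)-f(b)\le f(a+k)-f(a)$.

**Theorem 1 (Window Comparison).** *If $X\preceq Y$, then*

1. *$C_f(X)\le C_f(Y)$ for every nondecreasing $f$ satisfying $(*)$;*
2. *$\mathrm{OPT}_c(X)\le\mathrm{OPT}_c(Y)$ for every $c\ge1$.*

*Proof.* Each exchange strictly lowers the sum of all window sizes. Repeating Lemma 2 therefore leads from $Y$ to a trace with the same arcs as $X$, and hence the same costs. It suffices to compare $Y'$ with $Y$.

For part 1, every access other than $t$ and $e$ keeps its predecessor, so by (5) its distance does not increase. Put
$$a=d_{Y'}(t)=W_Y(j+1,t),\qquad b=d_Y(t)=W_Y(i+1,t).$$
The difference $b-a$ counts the cells of $Y$ accessed in $(i,j]$ but not in $(j,t]$. One of them is $y_j$, so $a<b$. If $e=T+1$, we are done.

Otherwise $d_Y(e)=W_Y(j+1,e)=a+k+1$ for some $k\ge0$, because $y_e=y_j$ does not occur in $(j,t]$. By (5), $d_{Y'}(e)=W_Y(i+1,e)$. This exceeds $d_Y(e)$ by the number of cells accessed in $(i,j]$ but not in $(j,e]$. That number is at most $b-a-1$, since $y_j$ no longer qualifies. Hence $d_{Y'}(e)\le b+k$, and
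$$f(d_{Y'}(t))+f(d_{Y'}(e))\le f(a)+f(b+k)\le f(d_Y(t))+f(d_Y(e)).$$

For part 2, let $K$ be $c$-feasible for $Y$. If it contains both $(i,t)$ and $(j,e)$, replace them by $(j,t)$ and $(i,e)$. Every position then lies inside the same number of arcs as before. If $K$ contains exactly one of them, replace it by $(j,t)$, which is contained in both. If it contains neither, keep $K$. In each case we obtain an equally large feasible set for $Y'$, and (2) applies. ∎

### 4.3 Moving Data

**Lemma 3 (Deletion).** *Deleting an access does not increase $\mathrm{OPT}_c$. Nor does it increase $C_f$, if $f$ is nonnegative, nondecreasing and concave.*

*Proof.* Delete access $u$. If a feasible set contains two arcs meeting at $u$, merge them. If it contains one arc with endpoint $u$, drop it. The set stays feasible and loses at most one arc, while $T$ falls by one. Now apply (2).

The only distance that can increase belongs to the next access $e$ to the same cell, if there is one. Its new window is the union of the old windows of $u$ and $e$, which have this cell in common. So its new distance is at most $d(u)+d(e)-1$. By concavity and nonnegativity,
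$$f(d(u)+d(e)-1)\le f(d(u))+f(d(e))-f(1)\le f(d(u))+f(d(e)).\qquad∎$$

### 4.4 The Optimal Allocator

**Theorem 2 (Optimal Allocation).**

1. *On every program, LIFO minimizes $C_f$ among all memory managers, simultaneously for all nonnegative, nondecreasing, concave $f$. In particular, it minimizes DMD.*
2. *On every program, LIFO minimizes $\mathrm{OPT}_c$ among all memory managers, simultaneously for all $c$.*
3. *For nondecreasing $f$, LIFO minimizes $C_f$ among the allocations of every program if and only if $f$ satisfies $(*)$.*

*Proof.* Against allocations, all the optimality claims follow from Lemma 1 and Theorem 1.

Now take a manager for a program $P$. Delete its extra accesses, using Lemma 3. Regard each move of a variable $v$ as the events `use v`, `free v`, `new v'`, with $v'$ replacing $v$ from then on. The manager's trace is now an allocation of a longer program $P'$, so it costs at least as much as LIFO on $P'$.

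On $P'$, LIFO puts each $v'$ in the cell just vacated by $v$, since that cell is the most recently accessed of all. Deleting the two accesses of each move therefore leaves an allocation of $P$, at no greater cost. That allocation costs at least as much as LIFO on $P$. This proves parts 1 and 2.

For necessity in part 3, fix $a<b$ and $k\ge0$, and use one class. Create $v_1,\dots,v_{b+k}$. Use them in the order $v_{b+k},\dots,v_1$, freeing $v_b$ and $v_a$ immediately after their uses. The cell of $v_m$ now has depth $m$. Next create $y$, use $v_{b+1},\dots,v_{b+k}$, and create $z$.

LIFO creates $y$ and $z$ at distances $a$ and $b+k$. Assigning the two vacant cells in the opposite order gives distances $b$ and $a+k+1$. All other distances agree, so optimality of LIFO forces $(*)$. ∎

### 4.5 Algorithmic Form

Suppose every `free` immediately follows an access to its variable. Then vacant cells were freed in the order of their last accesses, and LIFO needs only one stack per class:

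```
free(v):  push cell(v) onto stack[class(v)]
new(v):   if stack[class(v)] is empty: cell(v) = a fresh cell
          else:                        cell(v) = pop stack[class(v)]
```

Freeing a variable earlier only enlarges the set of valid allocations. So freeing at the last access and using these stacks is also optimal over all placements of the `free` events.

## 5 Data Movement Distance Analyses

We now compare LIFO with other allocations under two further measures, bound the benefit of freeing, and apply the results to matrix multiplication.

### 5.1 A Single LRU Cache

For a trace on $H$ cells, $\mathrm{LRU}_k=\#\{t:d(t)>k\}+\min(k,H)$. LIFO minimizes $H$. Applying Theorem 2 with $f(d)=\min(d,c+1)$ therefore gives, for every allocation $Y$,
$$\sum_{k=1}^c\mathrm{LRU}_k(\mathrm{LIFO})\le\sum_{k=1}^c\mathrm{LRU}_k(Y).$$
So LIFO minimizes the area under every initial part of the miss curve. At an individual size it can lose.

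**Theorem 3 (Single-Cache Ratio).** *For one-class programs, $\mathrm{LRU}_c(\mathrm{LIFO})\le2\,\mathrm{LRU}_c(Y)$ for every allocation $Y$ and every $c$. For $c\ge3$, no deterministic online allocator has competitive ratio below 2, even if it knows $c$.*

*Proof.* Let $\Phi$ be the number of vacant cells in $Y$'s cache minus the number in LIFO's cache. A cell last accessed at $s$ is cached after access $t$ exactly when $W(s,t)\le c$. So by Lemma 1, every live variable cached under $Y$ is cached under LIFO. Lemma 1 also shows that $Y$'s cache has at least as many occupied slots. Hence $\Phi\ge0$, and a `free` does not increase $\Phi$.

An access lowers the number of vacant cells in a cache by zero or one, so it raises $\Phi$ by at most one. Consider the accesses at which $Y$ hits.

- At a `use`, LIFO also hits, and $\Phi$ is unchanged.
- At a `new` where LIFO hits, both counts fall by one.
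- At a `new` where LIFO misses, LIFO's cache contains no vacant cell, so $\Phi$ falls by one.

Since $\Phi$ starts at zero, the third case occurs at most $\mathrm{LRU}_c(Y)$ times. This proves the upper bound.

For the lower bound, begin with $c$ inputs and proceed in rounds. At the start of each round, the online and offline caches hold the same $c$ live variables, which we name $u,x_1,\dots,x_{c-2},u'$. Use and free $u'$, use $x_{c-2},\dots,x_1$, and use and free $u$. Then create $y$ and read a new input $z$.

If the online allocator put $y$ in $u$'s cell, then $z$ evicts the other vacant cell. Finish the round by creating $w$, which misses. Offline, put $y$ in the cell of $u'$ and $w$ in the cell of $u$, so that only $z$ misses. Both caches end with $w,z,y,x_1,\dots,x_{c-3}$.

Otherwise, finish the round by using $x_{c-2},\dots,x_1$. Online, $z$ misses, and so does either $y$ or $x_{c-2}$. Offline, put $y$ in $u$'s cell, so that only $z$ misses. Both caches end with $y$, $z$ and the $x_i$.

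Each round costs at least two misses online and one offline. ∎

### 5.2 Uncharged Cold Accesses

Under $\mathrm{DMD}^\circ$, an allocator can avoid the cost of a `new` by taking a fresh cell. We now bound what it can gain this way. Define the *use cost* of a program as
$$R=\sum_{t\text{ a use}}\sqrt{d_{\mathrm{LIFO}}(t)}.$$
By Lemma 1,
$$R\le\mathrm{DMD}^\circ(Y)\quad\text{for every allocation }Y.\tag{6}$$

**Theorem 4 (DMD Without Cold Accesses).** *LIFO minimizes $\mathrm{DMD}^\circ$ among allocations that use the fewest cells. Suppose further that there is one class, and that every variable has a use and is freed immediately after its last one. Then $\mathrm{DMD}^\circ(\mathrm{LIFO})\le2R$. So on such programs LIFO is within a factor 2 of every allocation, and this factor is tight.*

*Proof.* The first claim follows from (3), Lemma 1 and Theorem 2.

For the second, let $\Psi$ be the sum of $\sqrt{\text{depth}}-1$ over the live variables in LIFO's LRU stack. It starts and ends at zero.

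- At a `new` of distance $d$, the $d-1$ cells above the chosen cell all hold live variables. Each moves down one place, so $\Psi$ rises by exactly $\sqrt d-1$.
- A `use` of distance $d$ lowers $\Psi$ by at most $\sqrt d-1$.
- An `input` does not lower $\Psi$, and a `free` removes a variable at depth one.

Thus $\sum_{\text{new}}(\sqrt d-1)\le\sum_{\text{use}}(\sqrt d-1)$. There are at least as many `use` events as `new` events, so the latter cost at most $R$ in total.

For tightness, repeatedly create $m$ variables and then use and free them in reverse order. After the first round, LIFO pays $2\sum_{j\le m}\sqrt j$ per round. Always taking fresh cells costs half as much. ∎

### 5.3 Never Freeing

Let $\mathrm{NOFREE}$ be the allocation that gives every variable a fresh cell. Consider any program with $V$ variables and $R>0$. Let $\nu(t)$ be the number of variables accessed in $[1,t]$.

To a use at position $t$ with predecessor $p$, associate its LIFO distance $d$ and the real interval $I=(\nu(p),\nu(t)]$. Exactly $|I|$ of the variables accessed in $(p,t]$ are first accessed there. The others are all live at $p$, so they occupy distinct LIFO cells and number at most $d$. The NOFREE distance is therefore at most $d+|I|$, and
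$$\mathrm{DMD}^\circ(\mathrm{NOFREE})\le R+\sum_{\text{uses}}\sqrt{|I|}.\tag{7}$$

**Lemma 4 (Overlap).** *For each $x\in(0,V]$, the uses with $x\in I$ can be ordered so that the $j$-th has $d\ge j$.*

*Proof.* Let $u$ be the first access to the $\lceil x\rceil$-th variable. The uses in question are those with $p<u<t$. They belong to distinct variables, all live at $u$. Order them by decreasing $p$. The window of the $j$-th contains accesses to its own variable and to the preceding $j-1$ variables. ∎

Put $\delta_k=\sqrt k-\sqrt{k-1}$, which decreases to zero. For $\mu>0$ and $x\ge0$, define
$$F_\mu(x)=\max_{k\in\{0,1,2,\dots\}}\big(\sqrt{kx}-\mu k\big)=\sum_{k\ge1}\big(\delta_k\sqrt x-\mu\big)_+.$$
For $y\ge x$, Cauchy–Schwarz gives $\sqrt{kx}+\sqrt{y-x}\le\sqrt{(k+1)y}$. The first expression for $F_\mu$ then yields
$$\sqrt{y-x}\le\mu+F_\mu(y)-F_\mu(x).\tag{8}$$
The second expression shows that $F_\mu$ is continuous and piecewise smooth, with $F_\mu(0)=0$. It also shows that the derivative $F'_\mu(x)$ is nonnegative and nonincreasing in $\mu$.

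Fix $\lambda>0$. Apply (8) to each use with $\mu=\lambda\sqrt d$, and then apply Lemma 4:
$$
\begin{aligned}
\sum_{\text{uses}}\sqrt{|I|}
&\le\lambda R+\int_0^V\sum_{\text{uses with }x\in I}F'_{\lambda\sqrt d}(x)\,dx\\
&\le\lambda R+\sum_{j\ge1}F_{\lambda\sqrt j}(V)\\
&\le\lambda R+\sum_{k\ge1}\int_0^\infty\big(\delta_k\sqrt V-\lambda\sqrt z\big)_+\,dz
=\lambda R+\frac{SV^{3/2}}{3\lambda^2},
\end{aligned}
$$
where $S=\sum_k\delta_k^3$. Choosing $\lambda^3=2SV^{3/2}/(3R)$ makes the last expression equal to $\tfrac32(2S/3)^{1/3}V^{1/2}R^{2/3}$.

The value of $S$ goes back to Ramanujan [6]. Since $\delta_k^3=4(k^{3/2}-(k-1)^{3/2})-3(\sqrt k+\sqrt{k-1})$,
$$\sum_{k\le n}\delta_k^3=4n^{3/2}+3\sqrt n-6\sum_{k\le n}\sqrt k\ \longrightarrow\ -6\zeta(-\tfrac12)=\frac{3\zeta(3/2)}{2\pi}.$$
Together with (7), this gives the upper bound in the next theorem.

**Theorem 5 (The 7/6 Law).** *Every program with $V$ variables and use cost $R$ satisfies*
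$$\mathrm{DMD}^\circ(\mathrm{NOFREE})\le R+\kappa\,V^{1/2}R^{2/3},\qquad\kappa=\frac32\left(\frac{\zeta(3/2)}{\pi}\right)^{1/3}=1.4105\ldots\tag{9}$$
*If every variable has a use and $D=\mathrm{DMD}^\circ(Y)$ for any allocation $Y$, then*
$$\mathrm{DMD}^\circ(\mathrm{NOFREE})\le D+\kappa D^{7/6}.\tag{10}$$
*The exponent in (10) cannot be lowered, and the constant in (9) cannot be lowered to $1.408$.*

*Proof.* We derived (9) above, and the case $R=0$ is trivial. If every variable has a use, then $V\le R\le D$ by (6), which gives (10).

For the examples, a *filler* is a variable that is created, used once and freed in three consecutive events.

*The exponent.* Create $m$ variables, run $\lceil m^{3/2}\rceil$ fillers, and use the $m$ variables in reverse order. LIFO costs $\Theta(m^{3/2})$, while NOFREE costs at least $m^{7/4}=(m^{3/2})^{7/6}$.

*The constant.* Fix an integer $g$, put $\theta=\sqrt2-1$, and let $m\to\infty$. Create $m$ long-lived variables and run $2^g$ phases of $\lceil m^{5/4}\rceil$ fillers each. A *sweep* of length $n$ uses the $n$ most recently accessed long-lived variables, most recent first. After phase $i<2^g$, write $i/2^g$ as an odd multiple of $2^{-r-1}$ and make a sweep of length $m_r=\lfloor\theta^22^{-r}m\rfloor$. After the last phase, make a sweep of length $m$.

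Under LIFO all fillers share one cell, so the $j$-th use in a sweep has distance $j+1$. There are $2^r$ sweeps of length $m_r$. Hence
$$R\sim\tfrac23S_g\,m^{3/2},\qquad S_g=1+\theta^3\sum_{r=0}^{g-1}2^{-r/2}.$$

Under NOFREE, the window of the $j$-th use in a sweep contains every filler since the previous sweep of length at least $j$, or since the start if there is none. Let $q$ be the number of indices $r$ with $j\le m_r$. The sweeps of length at least $j$ divide the fillers into $2^q$ equal groups. So their $j$-th uses together cost at least $(1-o(1))2^{q/2}\sqrt V$.

Since $2^{q/2}=1+\theta\sum_{r<q}2^{r/2}$, summing over $j$ gives a cost of at least $(1-o(1))S_g\,m\sqrt V$. Also $R=o(m\sqrt V)$. Any constant valid in (9) is therefore at least $\tfrac32(2S_g/3)^{1/3}$. As $g\to\infty$ we have $S_g\to3\theta$, and this lower bound tends to $\tfrac32(2\theta)^{1/3}=1.4087\ldots$ ∎

### 5.4 Recursive Matrix Multiplication

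We use the algorithm analyzed in [1], with $N$ a power of two. A call of size $n>1$ computes the quadrants $C_{11},C_{12},C_{21},C_{22}$ in that order, each as
$$C_{ij}=\mathrm{rmm}(A_{i1},B_{1j})+\mathrm{rmm}(A_{i2},B_{2j}).$$
A call of size one reads two input entries and creates their product. Additions proceed entry by entry, using and freeing both operands and then creating the sum. There is one class, and inputs are never freed.

Let $\ell(n)$ be the largest number of temporaries of a size-$n$ call that are live together. The maximum occurs during its last recursive call, so $\ell(n)=n^2+\ell(n/2)$ with $\ell(1)=1$. Thus $\ell(n)=(4n^2-1)/3$.

**LIFO.** As in Lemma 1, a call touches an additional temporary cell only when all those it has already touched hold live temporaries of that call. It therefore touches exactly
$$c_n=2n^2+\ell(n)=(10n^2-1)/3$$
cells. Charge each arc to the smallest call containing it. Calls of size one contain no arcs. A call of size $n\ge2$ makes $3n^2$ accesses outside its children, so by (1) it is charged
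$$3n^2+8c_{n/2}-c_n=(19n^2-7)/3$$
arcs. Each has distance at most $c_n$. There are $(N/n)^3$ calls of size $n$, so each of the $\log_2N$ levels costs at most $\frac{19}{3}\sqrt{10/3}\,N^3<11.57N^3$.

**Every allocation.** In a call of size $n\ge2$, the first and third children both read $A_{11}$. Between them, the second child reads $n^2/2$ other input entries. The call is therefore charged at least $n^2/4$ arcs of distance at least $n^2/2$. Every level costs $\Omega(N^3)$.

**FIFO.** This allocator takes the vacant cell that was freed earliest, and a fresh cell only if none is vacant. It uses the same $c_N$ cells as LIFO. There are $O(N^3)$ accesses, so its cost is $O(N^4)$.

Just before the first addition of the outermost call, $N^2/2$ temporaries are live. Let $Q$ be the first child of the third child of that call. Throughout $Q$, at most $N^2/4+\ell(N/4)<N^2/3$ temporaries are live. The queue of vacant cells therefore always has length greater than $N^2/6$ during $Q$.

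A cell freed during $Q$ is reused only after every cell ahead of it has been written. So a `new` that takes such a cell has distance greater than $N^2/6$. The call $Q$ has at least $(N/4)^3$ `new` events. None takes a fresh cell, and at most $\ell(N)$ take cells freed before $Q$. The remaining ones cost $\Omega(N^4)$.

By (3), cold accesses add only $O(N^3)$ for either allocator. We have proved the following.

**Theorem 6 (Recursive Matrix Multiplication).** *For the program above,*
$$\mathrm{DMD}^\circ(\mathrm{LIFO})\le11.57\,N^3\log_2N.$$
*Whether or not cold accesses are charged, LIFO costs $\Theta(N^3\log N)$ and FIFO costs $\Theta(N^4)$.*

### 5.5 Summary

| Allocation | Cells | $\mathrm{DMD}^\circ$ of recursive multiplication |
|---|---|---|
| LIFO | $(10N^2-1)/3$ | $\Theta(N^3\log N)$ |
| NOFREE [1] | $\Theta(N^3)$ | $\Theta(N^{3.5})$ |
| FIFO | $(10N^2-1)/3$ | $\Theta(N^4)$ |

Two points follow from the table.

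- A bound on memory does not by itself give DMD $O(N^{10/3})$. The derivation in [1] caps the distances of the NOFREE execution at the data size, so it does not charge the write that reoccupies a freed cell. Under FIFO these writes alone cost $\Omega(N^4)$.
- Recursive multiplication is nearly a worst case for failing to free. Theorem 5 bounds its NOFREE cost by $O(N^{3.5}\log^{2/3}N)$ using only $V$ and $R$. Its exponent $3.5$ is exactly $\frac76\cdot3$.

## 6 Related Work

DMD was introduced in [2] and applied to matrix multiplication in [1]. Zhu et al. [7] compute it symbolically for affine loop nests, where the addresses are given. Earlier, Aggarwal et al. [8] studied hierarchical memory with explicit placement and obtained $\Theta(N^3\log N)$ for classical multiplication under square-root cost. This growth rate also follows from cache-oblivious analysis [9], and we do not claim it as new. Theorem 6 shows how the cost of one fixed program depends on its free list.

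The closest work to Theorem 1 is that of Escalona, McKellips and Ding [10]. They study traces consisting of two traversals of the same data, express the sum of hits over cache sizes as an inversion number, and organize these traces by the Bruhat order. Our window order extends that order to arbitrary traces, and Theorem 1 covers concave costs and optimal replacement. Their Theorem 3 also asserts that a Bruhat cover orders LRU miss curves pointwise. Example (4) is a cover whose curves cross, so that assertion does not hold in general, and we do not use it. Lemma 2 adapts the classical proof of the rank criterion for the Bruhat order [11, Theorem 2.1.5]. The idea that concave costs favor nested over crossing pairs is familiar from transport on the line [12]. In our setting, the distances themselves also change with the pairing.

The allocation rule is old, and so is the belief that it helps locality. See the survey of Wilson et al. [13] and the measurements of Grunwald, Zorn and Henderson [14]. We also recall experiments with liveness-aware square-root stacks in the open-source ByteDMD project. We know of no earlier proof that the rule is exactly optimal.

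Blelloch and Harper [15] implement a functional cost model on an ideal cache with constant-factor overhead, using garbage collection. Petrank and Rawitz [16] show that cache-conscious data placement is hard even to approximate when addresses determine cache conflicts. Such conflicts do not arise in the fully associative model of DMD.

## 7 Conclusion

For one-word values and a fixed access order, DMD with cold accesses charged has an exactly optimal allocator: free each value at its last access and keep the vacant cells on a stack. Knowing the future does not improve on it, and neither does copying. An algorithm's DMD can therefore be defined without leaving the allocator unspecified, by evaluating it under LIFO. When cold accesses are uncharged and every value is used, omitting `free` raises DMD from $D$ to $O(D^{7/6})$, and recursive matrix multiplication attains this bound up to logarithmic factors. Multiword cache lines and contiguous objects of varying size lie outside these results.

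## References

[1] W. Smith, A. Goldfarb, C. Ding. Beyond time complexity: data movement complexity analysis for matrix multiplication. ICS 2022. arXiv:2203.02536.

[2] C. Ding, W. Smith. Position paper introducing Data Movement Distance. MEMSYS 2021, as cited in [1].

[3] P. J. Denning. The working set model for program behavior. *Communications of the ACM*, 1968.

[4] R. L. Mattson, J. Gecsei, D. R. Slutz, I. L. Traiger. Evaluation techniques for storage hierarchies. *IBM Systems Journal*, 1970.

[5] L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal*, 1966.

[6] S. Ramanujan. On the sum of the square roots of the first $n$ natural numbers. *Journal of the Indian Mathematical Society*, 1915.

[7] Y. Zhu, Y. Pan, Y. Wu, C. Ding. AutoLALA: automatic loop algebraic locality analysis for AI and HPC kernels. arXiv:2604.05066, 2026.

[8] A. Aggarwal, B. Alpern, A. K. Chandra, M. Snir. A model for hierarchical memory. STOC 1987.

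[9] M. Frigo, C. E. Leiserson, H. Prokop, S. Ramachandran. Cache-oblivious algorithms. FOCS 1999.

[10] G. Escalona, D. McKellips, C. Ding. Symmetric locality: definition and initial results. arXiv:2407.19291, 2024.

[11] A. Björner, F. Brenti. *Combinatorics of Coxeter Groups*. Springer, 2005.

[12] R. J. McCann. Exact solutions to the transportation problem on the line. *Proceedings of the Royal Society A*, 1999.

[13] P. R. Wilson, M. S. Johnstone, M. Neely, D. Boles. Dynamic storage allocation: a survey and critical review. IWMM 1995.

[14] D. Grunwald, B. Zorn, R. Henderson. Improving the cache locality of memory allocation. PLDI 1993.

[15] G. E. Blelloch, R. Harper. Cache and I/O efficient functional algorithms. POPL 2013.

[16] E. Petrank, D. Rawitz. The hardness of cache conscious data placement. POPL 2002.
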